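# Lebesgue constants of spline estimators over metric graphs

Claude

*Autonomous unpublished manuscript*

## Summary

On an interval, a smoothing spline of any fixed order acts as a kernel smoother with absolutely summable weights. We determine how far this remains true over metric graphs. For graphs of unit length, nearly uniform designs and the Kirchhoff penalty of order $m$, we find the largest possible sum of the absolute weights as the bandwidth $h$ decreases. It is bounded for $1\le m<2$, equals $\pi^{-1}\{2\log(1/h)\}^{1/2}+O(1)$ for $m=2$, and has exact order $h^{-\{1-\sin(\pi/m)\}/2}$ for $m>2$. The cubic spline is thus the critical case. Under Gaussian noise, we construct planar graphs, changing with the sample size, on which the spline misses the minimax rate in uniform norm for every non-random smoothing parameter. The loss is a factor $(\log n)^{1/10}$ for the cubic spline and Kirchhoff functions with bounded second derivative, and a power of $n$ when $m>2$. A linear combination of first-order splines attains the minimax rate uniformly over graphs.

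*Some key words*: Equivalent kernel, Kirchhoff Laplacian, smoothing with roughness penalties, uniform convergence

## 1. Introduction

Since Silverman (1984), smoothing splines have been understood through their equivalent kernel. On an interval, with a regular design, the weight given to an observation decays exponentially with its distance from the point of estimation. The sum of the absolute weights, called the Lebesgue constant, then stays bounded as the bandwidth decreases. Kernel bounds of this kind underlie the pointwise theory of Nychka (1995) and the uniform error bounds of Eggermont & LaRiccia (2006).

Penalized estimators have recently been extended to networks. Clemente et al. (2026) penalize the second derivative over a metric graph, under Neumann–Kirchhoff conditions, and prove consistency in $L^2$ on a fixed graph. They remark that the complexity of the graph causes no theoretical difficulty for well-posedness, and propose penalties of higher order as a direction for research. Bolin et al. (2026) study the corresponding Gaussian fields of any order, and compute the estimators of orders one and two exactly. For discrete graphs, García Trillos & Murray (2020) prove uniform convergence of first-order regularization on geometric graphs by a maximum principle, and Fuselier et al. (2026) discuss the Lebesgue constants of one-point spline interpolants. The London application of Clemente et al. (2026) has about 96,000 edges and 1601 observations, which calls for statements that do not treat the graph as fixed.

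On a different line of literature, Becker et al. (2021) show that, on infinite metric graphs of subexponential growth, the heat semigroup is analytic and its $L^p$ spectrum does not depend on $p$. This independence is known to fail on spaces of exponential growth (Davies et al., 1988). For general symmetric Markov semigroups, the sector of analyticity in $L^p$ is given by Liskevich & Perelmuter (1995), and the optimal functional calculus by Carbonaro & Dragičević (2017). These last two results concern $1<p<\infty$, whereas the Lebesgue constant is a norm on $L^\infty$.

In this paper we ask whether a spline over a graph can turn bounded data into arbitrarily large fitted values, and by how much. The answer depends on the poles of the transfer function $1/(1+\zeta^m)$, which reach the imaginary axis at $m=2$. We obtain the exact worst-case growth for every real $m\ge1$, with the sharp constant at $m=2$, and derive its consequences for the risk. The angle in our upper bound, and the perfect square in its proof, come from the $L^p$ theory just recalled, which would give the exponent for $m>2$ up to an arbitrarily small loss. To our knowledge, the endpoint bound, the critical case, the matching graphs and the statistical results are new. All proofs are in the Supplementary Material below.

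## 2. Metric graphs and resolvents on graphs

### 2.1. *Metric graphs*

A graph $G$ is a compact connected metric graph with finite edge set $E$ and total length $|G|$. Parallel edges are allowed. The space $H^1(G)$ consists of the continuous functions that are $H^1$ on each edge. Let $A=-d^2/dx^2$, acting on the functions in $H^1(G)$ that are $H^2$ on each edge and whose outgoing derivatives sum to zero at each vertex. This operator is self-adjoint and nonnegative, its quadratic form is $\|u'\|_2^2$ on $H^1(G)$, and $e^{-tA}$ is a contraction on $L^\infty(G)$ (Mugnolo, 2014).

We write $\|\cdot\|_p$ for the norm of $L^p(G)$ and $\|T\|$ for the norm of an operator on $L^\infty(G)$. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the fixed parameters of a statement. They never depend on the graph, the design, the bandwidth or the sample size.

Integration along a simple path gives, for $u\in H^1(G)$,
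$$
\sup_{x,y}|u(x)-u(y)|\le\|u'\|_1,\qquad \|u\|_\infty^2\le |G|^{-1}\|u\|_2^2+2\|u\|_2\|u'\|_2. \tag{1}
$$
In particular, the nonzero eigenvalues of $A$ are at least one when $|G|=1$. The Laplacian of $G$ dilated by the factor $1/h$ is $h^2A$.

### 2.2. *The resolvent in the uniform norm*

For $\operatorname{Re}z<0$, contractivity gives $\|(A-z)^{-1}\|\le1/|\operatorname{Re}z|$. The next two theorems cover the remaining non-real directions. Conjugating $z$ does not change the norm, and $|z|$ can be normalized by dilation. Set
$$
z=e^{i\varphi},\qquad 0<\varphi\le\pi/2,\qquad \alpha=(1-\sin\varphi)/2 .
$$

**Theorem 1.** *Let $|G|\ge1$. If $\varphi<\pi/2$, then $\|(A-z)^{-1}\|\le C|G|^{\alpha}$. Moreover,*
$$
\|(A-i)^{-1}\|\le\big(\tfrac12\log|G|\big)^{1/2}+C,\qquad
\|(1+A^2)^{-1}\|=\frac2\pi\,\|(A-i)^{-1}\|+O(1).
$$

**Theorem 2.** *For every large $N$ there is a planar graph $F_N$, of length at most $N$ and with a marked vertex $o$, having the following property. If $G$ is obtained by attaching any graph to $F_N$ at $o$ only, and $1\le t\le1+1/\log N$, then on $G$*
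$$
\|(A-tz)^{-1}\|\ge
\begin{cases}
cN^{\alpha}, & \varphi<\pi/2,\\
(\tfrac12\log N)^{1/2}-C, & \varphi=\pi/2 .
\end{cases}
$$

The graph $F_N$ is a funnel, in which the number of parallel edges grows rapidly with the distance from one end. A small oscillation at the wide end is amplified as it is transmitted to the narrow end.

*Remark 1.* In the upper bounds of Theorem 1, $|G|$ may be replaced by $|E|\log(2+|E|)$, which is invariant under dilation. The growth studied here is therefore invisible in asymptotics over a fixed graph.

*Remark 2.* Cycles and large degrees are not needed for polynomial growth. For each $\varphi<\pi/2$, the resolvent norm grows at least as a positive power of $|G|$ along binary trees with a suitable common edge length.

### 2.3. *Spectral filters*

We call $\psi$ a *filter* if it is meromorphic on $\mathbb C\setminus(-\infty,0]$ and has the following properties in the sector $|\arg\zeta|\le3\pi/4$. It has finitely many poles, all simple and non-real. For some $\epsilon\in(0,1]$, it satisfies $\psi(\zeta)=\psi(0)+O(|\zeta|^\epsilon)$ at zero and $\psi(\zeta)=O(|\zeta|^{-\epsilon})$ at infinity.

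**Lemma 1.** *Let $z_1,\dots,z_k$ be the poles of a filter $\psi$ in the closed right half-plane. On every graph, with constants depending only on $\psi$,*
$$
1+\|\psi(A)\|\asymp1+\max_j\|(A-z_j)^{-1}\|,
$$
*where an empty maximum is zero.*

We apply the lemma to
$$
\psi_r(\zeta)=\frac{\zeta^{m-r}}{1+\zeta^m},\qquad 1\le r\le m. \tag{2}
$$
For $m<2$ these filters have no pole in the closed right half-plane. For $m\ge2$ their poles lie on the unit circle, and those closest to the positive axis are $e^{\pm i\pi/m}$.

## 3. Nonparametric regression over graphs

### 3.1. *Statistical model*

From now on $|G|=1$. At distinct fixed locations $p_1,\dots,p_n$ we observe
$$
y_i=f(p_i)+\varepsilon_i,
$$
with independent $N(0,\sigma^2)$ errors and $\sigma>0$. For real $m\ge1$, let $J(u)=\|A^{m/2}u\|_2^2$ and define
$$
\hat f_{m,\lambda}=\underset{u\in\operatorname{dom}A^{m/2}}{\arg\min}\Big[\frac1n\sum_{i=1}^n\{y_i-u(p_i)\}^2+\lambda J(u)\Big],\qquad \lambda=h^{2m}. \tag{3}
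$$
For $m=2$ this is the estimator of Clemente et al. (2026) without Dirichlet vertices, as in their Remark 3.

Let $P_n$ be the empirical measure of the locations and $P$ the length measure. We measure the regularity of the design by
$$
d_n=\sup\{|(P_n-P)u|:u\in H^1(G),\ \|u'\|_1\le1\}.
$$

*Assumption 1.* For a fixed constant $D\ge2$, we have $d_n\le Dn^{-1/2}$.

**Lemma 2.** *Every graph admits a design with $d_n\le2/n$. Independent uniform locations satisfy Assumption 1 with probability at least $1-2e^{-D^2/2}$.*

### 3.2. *Lebesgue constant of the estimator*

The estimator is linear, say $\hat f_{m,\lambda}(x)=\sum_iw_i(x)y_i$. Its Lebesgue constant
$$
\Lambda_n=\sup_{x\in G}\sum_{i=1}^n|w_i(x)|
$$
is the largest fitted value obtainable from data in $[-1,1]$. Its counterpart for a continuous design is $\Lambda=\|(1+h^{2m}A^m)^{-1}\|$. For $m>2$, write
$$
\alpha_m=\{1-\sin(\pi/m)\}/2 .
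$$

**Theorem 3.** *Fix $m\ge1$. As $h\to0$, the supremum of $\Lambda$ over all graphs of unit length satisfies*
$$
\sup_G\Lambda\ \begin{cases}
\asymp 1, & 1\le m<2,\\[2pt]
=\dfrac1\pi\{2\log(1/h)\}^{1/2}+O(1), & m=2,\\[6pt]
\asymp h^{-\alpha_m}, & m>2 .
\end{cases}
$$
*The lower bounds are attained by planar graphs. On every graph, if $h\le1$ and $d_n\le h^{3/2}/4$, then $|\Lambda_n-\Lambda|\le Cd_nh^{-3/2}$. Hence the same three statements hold for $\Lambda_n$ over such designs.*

For instance, $\alpha_3=(2-\sqrt3)/4$ and $\alpha_4=(2-\sqrt2)/4$, while $\alpha_m\to1/2$ as $m\to\infty$.

### 3.3. *Uniform convergence of the estimator*

For an integer $r\ge1$, consider the class and the maximum risk
$$
\mathcal F_r=\{f\in\operatorname{dom}A^r:\|A^rf\|_\infty\le1\},\qquad
R(\tilde f)=\sup_{f\in\mathcal F_r}\mathbb E\|\tilde f-f\|_\infty .
$$
Thus $\mathcal F_1$ consists of the functions that satisfy the Neumann–Kirchhoff conditions and have second derivative bounded by one. We first show that the one-dimensional rate of Stone (1982) can be attained on all graphs. The estimator is the Richardson extrapolation
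$$
\tilde f_h=\sum_{j=1}^r(-1)^{j-1}\binom rj\hat f_{1,jh^2}.
$$

**Theorem 4.** *Let $h=(\log n/n)^{1/(4r+1)}$, with $n$ large. On every graph, under Assumption 1,*
$$
R(\tilde f_h)\le C(\log n/n)^{2r/(4r+1)}.
$$
*On every graph with an edge of length at least $1/2$, every estimator has maximum risk at least $c(\log n/n)^{2r/(4r+1)}$.*

Splines of order $m\ge2$ do not share this property. For $m\ge r$, set $\beta=2r-\alpha_m$ when $m>2$, and define a rate and a bandwidth by
$$
\varrho_n=\begin{cases}
(\log n/n)^{2/5}, & m<2,\\
n^{-2r/(4r+1)}(\log n)^{1/2}, & m=2,\\
(\log n/n)^{\beta/(2\beta+1)}, & m>2,
\end{cases}
\qquad h_*=\frac{\log n}{n\varrho_n^2}.
$$

**Theorem 5.** *Let $m\ge r$, with $n$ large.*

(i) *On every graph, under Assumption 1, the choice $\lambda=h_*^{2m}$ gives $R(\hat f_{m,\lambda})\le C\varrho_n$.*

(ii) *There is a planar graph $G_n$ such that, for every design satisfying Assumption 1,*
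$$
\inf_{\lambda>0}R(\hat f_{m,\lambda})\ge
\begin{cases}
c\varrho_n, & m\le2,\\
c\varrho_n/\log n, & m>2 .
\end{cases}
$$

In (ii) the smoothing parameter may depend on the graph and on the design, but not on the responses. Over $\mathcal F_1$, the worst-case risk of the best such cubic spline has exact order $n^{-2/5}(\log n)^{1/2}$, against the minimax $n^{-2/5}(\log n)^{2/5}$. For $m>2$, the spline behaves, up to a logarithm, as if the regression function had lost $\alpha_m$ derivatives.

## 4. Discussion

The second-order penalty lies exactly on the boundary of uniform stability over graphs. Its Lebesgue constant diverges very slowly, and by Remark 1 it is at most $\pi^{-1}(2\log|E|)^{1/2}+C$ for the designs of Theorem 3. Raising the order of the penalty produces polynomial growth. When higher-order accuracy is wanted, extrapolating first-order splines avoids this. Truncating a function to the range of the data increases neither term of (3) when $m=1$, so $\tilde f_h$ has Lebesgue constant at most $2^r-1$ for every graph and every design.

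These are worst-case results. The extremal graphs grow exponentially at the scale of the bandwidth, and we do not claim that road networks resemble them. We have not treated smoothing parameters selected from the responses, nor determined whether the factor $\log n$ in Theorem 5(ii) can be removed.

---

# Supplementary Material

## A. Proofs of Section 2

### A.1. *Proof of Theorem 1 and Remark 1*

Fix $x\in G$ and let $g$ be the Green function of $A-z$ with pole at $x$, defined by
$$
\int g'\bar\phi'-z\int g\bar\phi=\bar\phi(x),\qquad\phi\in H^1(G). \tag{A.1}
$$
Then $\|(A-z)^{-1}\|=\sup_x\|g\|_1$. Taking $\phi=g$ and separating real and imaginary parts gives $\|g\|_2^2+\|g'\|_2^2\le C|g(x)|$. By (1),
$$
\|g\|_2+\|g\|_\infty\le C. \tag{A.2}
$$

Where $g\neq0$, write $g=\rho e^{i\theta}$, $a=\rho'$ and $b=\rho\theta'$. Since $g'=0$ almost everywhere on $\{g=0\}$, that set can be ignored. For real $\eta$, the test function $\phi=\eta g$ gives
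$$
\int\{\eta(a^2+b^2)+\rho\eta'(a+ib)\}-z\int\eta\rho^2=\eta(x)\bar g(x), \tag{A.3}
$$
where $\eta'$ is the derivative along the edges. In every use below, $\phi$ is a locally Lipschitz function of $g$, and so belongs to $H^1(G)$.

*The case $\varphi<\pi/2$.* Let $q=2/(1+\sin\varphi)\in(1,2)$. Then $1-1/q=\alpha$ and $(2-q)\cos\varphi=2(q-1)^{1/2}\sin\varphi$.

For $\tau>0$, take $\eta=\max(\rho,\tau)^{q-2}$ in (A.3). Apply the real-linear map $\zeta\mapsto\sin\varphi\operatorname{Re}\zeta-\cos\varphi\operatorname{Im}\zeta$, which annihilates $z$. On $\{\rho>\tau\}$ the integrand becomes
$$
\rho^{q-2}\big[\sin\varphi\{(q-1)a^2+b^2\}+(2-q)\cos\varphi\,ab\big]
=\rho^{q-2}\sin\varphi\,\{(q-1)^{1/2}a+b\}^2\ge0 .
$$
On $\{\rho\le\tau\}$ it is $\tau^{q-2}\sin\varphi\,|g'|^2$. The right-hand side is at most $\rho(x)^{q-1}\le C$. Therefore
$$
\int_{\rho\le\tau}|g'|^2\le C\tau^{2-q}.
$$

Next take $\eta=\min\{1,(2-\rho/\tau)_+\}$, for which $|\rho\eta'|\le2|a|$. For $\tau\le1$, (A.3) yields
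$$
\int_{\rho\le\tau}\rho^2\le3\int_{\rho\le2\tau}|g'|^2+2\tau\le C\tau^{2-q}.
$$
Hence the integral of $\rho$ over $\{\tau/2<\rho\le\tau\}$ is at most $C\tau^{1-q}$. Summing over dyadic levels, and using (A.2) on $\{\rho>1\}$, we obtain
$$
\|g\|_1\le\int_{\rho\le\tau}\rho+C\tau^{1-q},\qquad0<\tau\le1. \tag{A.4}
$$
The choice $\tau=|G|^{-1/q}$ gives $\|g\|_1\le C|G|^\alpha$.

*The case $z=i$.* Set $\tau=1/|G|$ and $W=\{\rho>\tau\}$, so that $\int_{W^c}\rho\le1$. Let $\eta_0=1/\max(\rho,\tau)$. With $\eta=\chi\eta_0$, identity (A.3) reads
$$
\int_W\chi\,\frac{b^2-iab}{\rho}+\frac1\tau\int_{W^c}\chi|g'|^2+\int\rho\eta_0\chi'(a+ib)-i\int\chi\eta_0\rho^2
=\chi(x)\eta_0(x)\bar g(x). \tag{A.5}
$$
The right-hand side has modulus at most $\sup|\chi|$. For $\chi=1$, the real and imaginary parts give
$$
\int_W\frac{b^2}\rho+\frac1\tau\int_{W^c}|g'|^2\le1,\qquad
\|g\|_1\le\int_W\frac{|ab|}\rho+C. \tag{A.6}
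$$

Now take $\chi=\{1+\log_+(\rho/\tau)\}^{1/2}$, so that $\chi'=a/(2\chi\rho)$ on $W$ and $\chi'=0$ elsewhere. The real part of (A.5), together with (A.2), gives
$$
\sqrt2\int_W\frac{|ab|}\rho\le\int_W\frac1\rho\Big(\chi b^2+\frac{a^2}{2\chi}\Big)\le\{\log(1/\tau)+C\}^{1/2}.
$$
With (A.6), this proves the bound on $\|(A-i)^{-1}\|$.

Finally take $\chi=H(\theta)$, with $H$ a fixed periodic Lipschitz function and $\dot H$ its derivative. Then $\chi'=\dot H(\theta)b/\rho$. Using the first inequality in (A.6), the real and imaginary parts of (A.5) become
$$
\int_W\dot H(\theta)\frac{ab}\rho=O(1),\qquad
\int H(\theta)\rho=-\int_WH(\theta)\frac{ab}\rho+O(1).
$$
The function $H_0(\theta)=|\sin\theta|-2/\pi$ is Lipschitz and has mean zero, so it has a periodic primitive. Apply the first relation to that primitive and the second to $H_0$. This gives $\int H_0(\theta)\rho=O(1)$, that is,
$$
\|\operatorname{Im}g\|_1=\frac2\pi\|g\|_1+O(1).
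$$
Since $\operatorname{Im}(\mu-i)^{-1}=(1+\mu^2)^{-1}$ for real $\mu$, the function $\operatorname{Im}g$ is the kernel of $(1+A^2)^{-1}$. Taking suprema over $x$ proves the theorem.

*Proof of Remark 1.* Make $x$ a vertex. On an edge of length at least one, $g$ is a combination of two exponentials, each decaying away from one endpoint at rate $\sin(\varphi/2)$. Their coefficients are bounded by (A.2). So on every edge $\rho\le Ce^{-cs}$, where $s$ is the distance to the nearer endpoint. It follows that
$$
\int_{\rho\le\tau}\rho\le C|E|\tau\log(2/\tau),\qquad 0<\tau\le 1 .
$$
Put $K=|E|\log(2+|E|)$. Choose $\tau=K^{-1/q}$ in (A.4). In the case $z=i$ choose $\tau=1/K$, noting that the argument needs only $\int_{W^c}\rho=O(1)$. $\square$

### A.2. *Proof of Theorem 2 and Remark 2*

Let $w$ be a step function on $[0,X+1]$ with positive integer values. Replace each interval on which $w$ is constant by $w$ parallel edges of the same length. The result is a planar graph of length $\int w$, called a pumpkin chain by Kennedy et al. (2016). Let $o$ be the vertex at $X+1$.

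Suppose that $u$ and $wu'$ are Lipschitz on $[0,X+1]$, that $u'(0)=0$, and that $u=u'=0$ at $X+1$. Regard $u$ as a function on the chain, and extend it by zero to whatever is attached at $o$. Then $u\in\operatorname{dom}A$, with $Au=-(wu')'/w$ on the chain, and
$$
\|(A-tz)^{-1}\|\ge|u(0)|/\|(A-tz)u\|_\infty. \tag{A.7}
$$
We specify $w$ and $u$ on $[0,X]$. On $[X,X+1]$ we keep $w$ constant, and continue $u$ as the cubic that matches its value and derivative at $X$ and has a double zero at $X+1$.

*The case $\varphi<\pi/2$.* Set
$$
v=(2/\cos\varphi)^{1/2},\qquad w(s)=\lceil e^{vs}\rceil,\qquad \omega=we^{-vs}\in[1,1+e^{-vs}].
$$
Choose $X$ by $(2+2/v)e^{vX}=N$, so that the length is at most $N$. Solve
$$
u'=Q/\omega,\qquad Q'=-vQ-tz\omega u,\qquad u(0)=1,\quad Q(0)=0 .
$$
Then $wu'=e^{vs}Q$, and $(A-tz)u=0$ on $(0,X)$.

For $\omega=t=1$, the matrix $B$ of this system has the distinct eigenvalues $-v(1\pm iz)/2$. Their real parts are $-v(1\mp\sin\varphi)/2$, so the entries of $e^{sB}$ are $O(e^{-\alpha vs})$. The actual matrix differs from $B$ by $O(e^{-vs}+1/\log N)$, whose integral over $[0,X]$ is bounded. Variation of constants and Gronwall's inequality give
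$$
|u(X)|+|Q(X)|\le Ce^{-\alpha vX}\le CN^{-\alpha}.
$$
Hence $|(A-tz)u|\le CN^{-\alpha}$ on $[X,X+1]$, and (A.7) gives the claim.

*The case $z=i$.* Define $v_0$ by $v_0^{10}\exp(v_0^4/2)=N$, so that $v_0^2=(2\log N)^{1/2}+o(1)$. Let
$$
v(s)=(v_0^3-3s/2)^{1/3},\qquad V(s)=\int_0^sv=(v_0^4-v^4)/2,\qquad\Theta(s)=-\int_0^s1/v,
$$
and define $X$ by $v(X)=3$. Note that $v'=-1/(2v^2)$ and $X\le v_0^3$.

Put $u_0=\tfrac12(v^2-9)e^{i\Theta}$ and $\mathcal Lu=u''+vu'+iu$. Differentiation gives
$$
\mathcal Lu_0=e^{i\Theta}\Big\{-1+\frac9{2v^2}-\frac1{4v^4}+i\Big(\frac3{4v^2}+\frac9{4v^4}\Big)\Big\}.
$$
For $v\ge3$ the imaginary part inside the braces is at most $v^{-2}$, and so $|\mathcal Lu_0|\le1$. Also $u_0(X)=0$, $|u_0'(X)|=1/6$, and $iu_0'(0)=v_0/2+O(1/v_0)$.

To correct the derivative at zero, set
$$
u_1=u_0+u_0'(0)\kappa,\qquad\kappa(s)=\int_s^Xe^{-V}.
$$
Then $u_1'(0)=0$, $u_1(X)=0$ and $|u_1'(X)|\le1/5$ for large $N$. Since $v\ge v_0-1$ on $[0,1]$ and $v\ge3$ throughout, we have $0\le\kappa\le2/v_0$, and $\kappa\le e^{1-v_0}$ on $[1,X]$. As $\kappa''+v\kappa'=0$,
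$$
\mathcal Lu_1=\mathcal Lu_0+\gamma+O(v_0^{-2}),\qquad\gamma=v_0\kappa/2\in[0,1].
$$
On $[1,X]$ the term $\gamma$ is $O(v_0^{-2})$. On $[0,1]$ we have $\mathcal Lu_0=-e^{i\Theta}+O(v_0^{-2})$ and $\cos\Theta\ge1/2$, so that $|\gamma-e^{i\Theta}|\le1$. Therefore $|\mathcal Lu_1|\le1+O(v_0^{-2})$ on $[0,X]$.

It remains to pass to an integer number of edges. Let
$$
M=v_0^6,\qquad w=\lceil Me^V\rceil,\qquad\omega=\frac w{Me^V}\in[1,1+1/M],\qquad u(s)=-\int_s^X\frac{u_1'}\omega .
$$
The length is at most $2(X+1)M\exp(v_0^4/2)\le N$. The function $wu'=Me^Vu_1'$ is smooth on $[0,X]$, and
$$
-(A-i)u=\mathcal Lu_1/\omega+i(u-u_1/\omega).
$$
The bounds $|u_1'|\le Cv_0$ and $|u_1|\le Cv_0^2$ show that $u-u_1$ and $u-u_1/\omega$ are $O(v_0^4/M)=O(v_0^{-2})$.

On $[X,X+1]$ we have $u(X+s)=u'(X)s(1-s)^2$, so that $|(A-i)u|\le5|u'(X)|\le1$. Replacing $i$ by $ti$ adds at most $\|u\|_\infty/\log N=O(v_0^{-2})$. Altogether,
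$$
\|(A-ti)u\|_\infty\le1+O(v_0^{-2}),\qquad|u(0)|=v_0^2/2+O(1),
$$
and (A.7) completes the proof.

*Proof of Remark 2.* On a rooted binary tree with edges of length $\ell$, take the radial solution of $-u''=zu$ that satisfies the vertex conditions, with $u=1$ and $u'=0$ at the root. Its values at successive levels satisfy
$$
2u_{j+1}+u_{j-1}=3\cos(\ell z^{1/2})u_j .
$$
The characteristic roots are $1/2+O(\ell^2)$ and $1-3z\ell^2/2+O(\ell^4)$. For small fixed $\ell$ both lie inside the unit disc, because $\operatorname{Re}z>0$. Thus $u$ and $u'$ decay geometrically with the level, while the length of the tree doubles. Cut off $u$ by a cubic on the last level and apply (A.7). $\square$

### A.3. *Proof of Lemma 1*

Choose $\vartheta\in(\pi/2,3\pi/4)$ such that the sector $|\arg\zeta|\le\vartheta$ contains no poles other than the $z_j$. Let $c_j$ be the residue at $z_j$, and set
$$
\chi(\zeta)=\psi(\zeta)-\sum_j\frac{c_j}{\zeta-z_j}-\frac{c_0}{1+\zeta},
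$$
with $c_0$ chosen so that $\chi(0)=0$. Then $\chi$ is holomorphic in the sector and $|\chi(\zeta)|\le C\min(|\zeta|^\epsilon,|\zeta|^{-\epsilon})$.

By Cauchy's formula, $\chi(A)=(2\pi i)^{-1}\int\chi(\zeta)(\zeta-A)^{-1}d\zeta$ along the boundary of the sector. There $\|(\zeta-A)^{-1}\|\le C/|\zeta|$, so $\|\chi(A)\|\le C$. We conclude that
$$
\Big\|\psi(A)-\sum_jc_j(A-z_j)^{-1}\Big\|\le C, \tag{A.8}
$$
which gives the upper bound.

For the lower bound, multiply $\psi$ by $\prod_{l\ne j}(\zeta-z_l)/(\zeta+1)$. The product is a filter whose only pole in the closed right half-plane is $z_j$. Its value at $A$ has norm at most $C\|\psi(A)\|$, because $\|(A-z_l)(A+1)^{-1}\|\le1+|1+z_l|$. Apply (A.8) to this filter. $\square$

## B. Proofs of Section 3

### B.1. *Proof of Lemma 2*

We use depth-first ordering, as Padilla et al. (2018) do for discrete graphs. Detach edge ends until $G$ becomes a tree, choose a root, and let $T_s$ be the set of descendants of the point $s$. Integrating $u'$ from the root gives
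$$
(P_n-P)u=\int(P_n-P)(T_s)\,u'(s)\,ds .
$$
Depth-first order identifies the tree with $[0,1]$, preserving length, up to finitely many points. Each $T_s$ becomes an interval. For designs avoiding those points, $d_n$ is therefore at most twice the Kolmogorov distance $\Delta_n$ between the design and the uniform law on $[0,1]$.

A suitably shifted regular grid has $\Delta_n\le1/n$. Independent uniform points satisfy $\operatorname{pr}(\Delta_n>t)\le2e^{-2nt^2}$ (Massart, 1990). $\square$

### B.2. *Proof of Theorem 3*

Dilate $G$ to length $1/h$. For $m\ne2$, the upper bounds follow from Lemma 1, applied to $\psi_m$, and Theorem 1. For $m=2$, they follow from Theorem 1 alone. For $m\ge2$, the lower bounds follow in the same way from Theorem 2 with $N=1/(2h)$, after attaching an edge at $o$ to make up the length. For $m<2$, note that $\Lambda\ge1$, since constants are reproduced.

To compare $\Lambda_n$ with $\Lambda$, write $J(u,\phi)$ for the bilinear form of $J$ and define on $\operatorname{dom}A^{m/2}$
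$$
(u,\phi)_h=P(u\phi)+h^{2m}J(u,\phi),\qquad(u,\phi)_{n,h}=P_n(u\phi)+h^{2m}J(u,\phi).
$$
Put $\|u\|_h^2=(u,u)_h$ and $\delta=d_n/h\le1/4$. The inequality $\mu\le1+\mu^m$, then (1), and then the definition of $d_n$ give
$$
h\|u'\|_2\le\|u\|_h,\qquad\|u\|_\infty^2\le\frac3h\|u\|_h^2,\qquad
|(u,\phi)_{n,h}-(u,\phi)_h|\le2\delta\|u\|_h\|\phi\|_h. \tag{B.1}
$$
In particular $(u,u)_{n,h}\ge\|u\|_h^2/2$.

Let $K_x$ and $K_{n,x}$ represent evaluation at $x$ in the two inner products. Then $\Lambda=\sup_xP|K_x|$. The normal equations of (3) give $w_i(x)=K_{n,x}(p_i)/n$, so $\Lambda_n=\sup_xP_n|K_{n,x}|$. Moreover,
$$
(K_{n,x}-K_x,\phi)_{n,h}=(K_x,\phi)_h-(K_x,\phi)_{n,h}.
$$
By (B.1), $\|K_x\|_h\le(3/h)^{1/2}$ and $\|K_{n,x}-K_x\|_h\le4\delta\|K_x\|_h$. Hence
$$
\big|P_n|K_{n,x}|-P|K_x|\big|\le d_n\|K_{n,x}'\|_1+\|K_{n,x}-K_x\|_2\le C\delta h^{-1/2}. \qquad\square
$$

### B.3. *Bias and stochastic error*

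**Lemma 3.** *Let $h\le1/2$, $d_n\le h^{3/2}/4$, $r\le m$ and $f\in\operatorname{dom}A^r$. Then $\hat f=\hat f_{m,\lambda}$, with $\lambda=h^{2m}$, satisfies*
$$
\|f-\mathbb E\hat f-h^{2r}\psi_r(h^2A)A^rf\|_\infty\le Cd_nh^{2r-3/2}\|A^rf\|_2, \tag{B.2}
$$
$$
\mathbb E\|\hat f-\mathbb E\hat f\|_\infty\le C\{\log(1/h)/(nh)\}^{1/2}. \tag{B.3}
$$

*Proof.* Let $\bar f=(1+h^{2m}A^m)^{-1}f$ and $u=f-\bar f=h^{2r}\psi_r(h^2A)A^rf$. On the positive axis both $\psi_r(\mu)$ and $\mu^{1/2}\psi_r(\mu)$ are at most one. So $\|u\|_2$ and $h\|u'\|_2$ are at most $h^{2r}\|A^rf\|_2$.

Subtracting the normal equations for $\mathbb E\hat f$ and $\bar f$, we obtain
$$
(\mathbb E\hat f-\bar f,\phi)_{n,h}=(P_n-P)(u\phi)\le2\delta h^{2r}\|A^rf\|_2\|\phi\|_h .
$$
Taking $\phi=\mathbb E\hat f-\bar f$ and using (B.1) proves (B.2).

The error $Z(x)=\hat f(x)-\mathbb E\hat f(x)=n^{-1}\sum_i\varepsilon_iK_{n,x}(p_i)$ is a centred Gaussian process. Let $d_G$ be the shortest path distance. By (B.1) and $|\phi(x)-\phi(y)|^2\le d_G(x,y)\|\phi'\|_2^2$,
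$$
\operatorname{var}Z(x)\le\frac C{nh},\qquad\operatorname{var}\{Z(x)-Z(y)\}\le\frac C{nh}\,\frac{d_G(x,y)}h .
$$
A closed walk of length two covers $G$, so $G$ is covered by $1+2/(\epsilon^2h)$ balls of radius $\epsilon^2h$. Dudley's entropy bound (Ledoux & Talagrand, 1991) gives
$$
\mathbb E\|Z\|_\infty\le C(nh)^{-1/2}\Big(1+\int_0^C\big[\log\{1+2/(\epsilon^2h)\}\big]^{1/2}d\epsilon\Big),
$$
and (B.3) follows. $\square$

Under Assumption 1 we have $d_nh^{-3/2}\to0$ uniformly for $h\ge n^{-1/4}$. This covers every bandwidth at which Lemma 3 is used below.

### B.4. *Proof of Theorem 4*

Apply Lemma 3, with $m=r=1$, to each term of $\tilde f_h$, noting that $\|Af\|_2\le\|A^rf\|_2\le1$. The identity
$$
\sum_{j=0}^r(-1)^j\binom rj\frac1{1+j\mu}=\frac{r!\,\mu^r}{\prod_{j=1}^r(1+j\mu)}
$$
shows that, in the uniform norm,
$$
f-\mathbb E\tilde f_h=r!\,h^{2r}\prod_{j=1}^r(1+jh^2A)^{-1}A^rf+O(d_nh^{1/2}).
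$$
Each resolvent is a contraction on $L^\infty(G)$. Hence
$$
R(\tilde f_h)\le C\big[h^{2r}+n^{-1/2}+\{\log n/(nh)\}^{1/2}\big],
$$
which is the upper bound.

The lower bound is the classical argument. The long edge contains $k\asymp1/h$ disjoint intervals of length $h$, each with at most $Cnh$ locations. On each, place a smooth bump in $\mathcal F_r$ of height $c_0h^{2r}$. The Kullback–Leibler divergences between the resulting models are at most $Cc_0^2nh^{4r+1}=Cc_0^2\log n$, while $\log k\asymp\log n$. For small $c_0$, Fano's inequality gives a risk of at least $ch^{2r}$. $\square$

### B.5. *Proof of Theorem 5*

Any real $y$ with $\|y\|_\infty\le1$ can be written as $2A^rf+Py$ with $f\in\mathcal F_r$. Therefore, by (B.2), for $n^{-1/4}\le h\le1/2$,
$$
\tfrac12\|\psi_r(h^2A)\|-C\le h^{-2r}\sup_{f\in\mathcal F_r}\|f-\mathbb E\hat f_{m,\lambda}\|_\infty\le\|\psi_r(h^2A)\|+C. \tag{B.4}
$$

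In the three cases $m<2$, $m=2$ and $m>2$, the bandwidth $h_*$ equals $(\log n/n)^{1/5}$, $n^{-1/(4r+1)}$ and $(\log n/n)^{1/(2\beta+1)}$, respectively. It exceeds $n^{-1/4}$, because $\beta>3/2$. By Lemma 1 and Theorem 1, $\|\psi_r(h_*^2A)\|$ is at most $C$, $C(\log n)^{1/2}$ and $Ch_*^{-\alpha_m}$, respectively. Thus the bias is $O(\varrho_n)$, and so is the stochastic error by (B.3). This proves (i).

For $m<2$, part (ii) follows from Theorem 4. Let $m\ge2$ and $z=e^{i\pi/m}$.

*The graph.* Put $h^*=n^{-1/(8m)}$, which exceeds $h_*$ for large $n$. Define $h_j^2=h_*^2(1+1/\log n)^j$ for $j=0,1,\dots$, stopping at the first $h_j\ge h^*$. There are at most $(\log n)^2$ such indices. Let
$$
N_j=\frac1{2h_j(\log n)^2},\qquad\text{so that}\qquad n^{1/(9m)}\le N_j\le n .
$$
Take the graphs $F_{N_j}$ of Theorem 2, scale the $j$th by the factor $h_j$, and join them at their marked vertices. Their total length is at most $1/2$. Attach one further edge at the common vertex to reach length one. This is $G_n$.

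We consider three ranges of $\lambda=h^{2m}$.

*Intermediate bandwidths, $h_*\le h\le h^*$.* Choose $j$ with $t=h_j^2/h^2\in[1,1+1/\log n]$. Since $(h^2A-z)^{-1}=t(h_j^2A-tz)^{-1}$, Theorem 2 and Lemma 1 give
$$
\|\psi_r(h^2A)\|\ge
\begin{cases}
c(\log n)^{1/2}, & m=2,\\
c\{h(\log n)^2\}^{-\alpha_m}\ge ch^{-\alpha_m}/\log n, & m>2 .
\end{cases}
$$
Both bounds tend to infinity uniformly over this range. The risk is at least the uniform norm of the bias, so (B.4) and $h\ge h_*$ give the claim.

For the other two ranges, write the vector of fitted values as $S_\lambda y$, where
$$
S_\lambda=(I+\lambda\Omega)^{-1},\qquad n^{-1}\xi^\top\Omega\xi=\min\{J(u):u(p_i)=\xi_i,\ i=1,\dots,n\}.
$$

*Large bandwidths, $\lambda\ge n^{-1/4}$.* The matrix $\Omega$ annihilates constant vectors. If $\xi$ has mean zero and $u$ interpolates it, then (1) gives $n^{-1}\xi^\top\xi\le\|u'\|_2^2\le J(u)$. So the other eigenvalues of $\Omega$ are at least one.

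Fix a nonzero smooth bump $f\in\mathcal F_r$, independent of $n$ and supported inside the long edge. Its empirical variance is bounded below, because $d_n\to0$. The root mean square of its bias at the locations is therefore at least $c\lambda/(1+\lambda)\ge cn^{-1/4}$. This exceeds $\varrho_n$ for large $n$.

*Small bandwidths, $h\le h_*$.* On the long edge, take $k\asymp1/h_*$ translates of a fixed smooth bump, rescaled to have disjoint supports of length $C_0h_*$. Let $u$ lie in their span, and fix an integer $l\ge m/2$. Hölder's inequality in the spectral expansion gives
$$
J(u)\le\|u\|_2^{2-m/l}\|A^lu\|_2^{m/l}\le C(C_0h_*)^{-2m}\|u\|_2^2 .
$$
Choose $C_0$ so that $h_*^{2m}J(u)\le\|u\|_2^2/2$. By (B.1) at bandwidth $h_*$, we have $P_nu^2\ge\|u\|_2^2/2$ for large $n$, and hence $\lambda J(u)\le P_nu^2$.

It follows that $S_\lambda$ has at least $k$ eigenvalues of size at least $1/2$. Thus $S_\lambda^2-\Pi/4$ is positive semidefinite for some orthogonal projection $\Pi$ of rank $k$. Adding an independent centred Gaussian vector cannot decrease an expected norm. Taking $f=0$, we therefore obtain
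$$
R(\hat f_{m,\lambda})\ge\mathbb E\|S_\lambda\varepsilon\|_\infty\ge\tfrac12\mathbb E\|\Pi\varepsilon\|_\infty .
$$

The squared distances of the $n$ rows of $\Pi$ from any $j$-dimensional subspace of its range sum to $k-j$. As in the Dvoretzky–Rogers lemma, we can then select $\lfloor k/2\rfloor$ rows, each at distance at least $\{k/(2n)\}^{1/2}$ from the span of those selected before it.

Sudakov's inequality states that the expected maximum of $l$ centred jointly Gaussian variables, at mutual $L^2$ distance at least $\epsilon$, is at least $c\epsilon(\log l)^{1/2}$ (Ledoux & Talagrand, 1991). Hence
$$
\mathbb E\|\Pi\varepsilon\|_\infty\ge c(k\log k/n)^{1/2}\asymp\{\log n/(nh_*)\}^{1/2}=\varrho_n .
$$
The three ranges cover every $\lambda>0$, which proves (ii). $\square$
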